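\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cC}{\mathcal{C}}
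\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{Conjugate gradient is optimal up to a constant factor\\
for every Hermitian positive definite spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare conjugate gradient (CG) with arbitrary randomized algorithms that access a matrix of order $n$ through adaptively chosen matrix-vector products and know its eigenvalues in advance. Arithmetic is exact, and errors are relative errors in the $A$-norm. Suppose that such an algorithm uses $N$ products and, on every complex Hermitian positive definite system with a given spectrum, reaches a tolerance $\eps\le 1/88$ with probability at least $1/2$. We prove that CG reaches this tolerance on all these systems within $4N+3$ steps, and within $2N+2$ steps if $\eps\le 1/(6n)$. The spectrum is arbitrary, so the superlinear phase of CG is covered. The factor $2$ cannot be lowered below $8/7$. For real symmetric matrices the bound is $4N+7$, if the algorithm is told the possible eigenvalues but not their multiplicities. For $s$ right-hand sides and complex Hermitian matrices with simple eigenvalues, block CG with deflation needs at most $2N+2s$ products, provided that the tolerance is below an explicit threshold depending polynomially on $n$, $s$, the condition number and the smallest relative gap. The lower bounds rest on one fact: if the eigenvectors are random and one eigenvalue is deleted from a list, the success probability of any algorithm is a polynomial of low degree in the deleted eigenvalue.
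\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A$ be a Hermitian positive definite matrix with eigenvalues $\Lambda=(\lambda_1\le\dots\le\lambda_n)$. After $k$ steps of conjugate gradient (CG) \cite{HS} on $Ax=b$, the relative $A$-norm error for the worst right-hand side equals \cite{Greenbaum}
\begin{equation}\label{eq:omega}
\omega_k=\omega_k(\Lambda)=\min_{\deg q\le k,\ q(0)=1}\ \max_{1\le i\le n}|q(\lambda_i)| .
\end{equation}
The sequence $\omega_k$ often decays slowly at first and much faster later. This \emph{superlinear} convergence depends on the individual eigenvalues and is invisible to bounds based on the condition number; see \cite{BK,SS,vdSvdV}.

Block CG \cite{OLeary} treats $s$ systems at once,
\begin{equation}\label{eq:system}
A\bX=\bB,\qquad \bB\in\C^{n\times s}.
\end{equation}
It is also used to speed up a single system, by appending random columns to $b$. Schaerer, Szyld and Torres \cite{SST} studied its superlinear convergence with this second use in view, and found experimentally that larger blocks bring the fast phase forward. Chen, Huber, Lin and Zaid \cite{CHLZ} proved that the random columns act as an implicit preconditioner. Random vectors can be used in many other ways, and later choices can depend on earlier results. This raises a basic question. For a given spectrum, how many products with $A$ can be saved by all these devices together? In particular, is the slow initial phase a weakness of CG, or must every method go through it?

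For deterministic algorithms and one right-hand side, the near-optimality of Krylov methods is classical \cite{Chou,Nemirovsky}. The proofs build the matrix in response to the algorithm, so they do not apply when random vectors are used. The lower bounds known to us for randomized algorithms use special matrices: either a tractable ensemble, such as Wishart matrices \cite{BHSW}, or matrices whose eigenvalues have very large multiplicities \cite{Chewi,DEM}. In the second way, Derezi\'nski, Epperly and Meyer \cite{DEM} showed that almost $\frac14\sqrt\kappa\log(1/\eps)$ products are needed in the worst case over all matrices with condition number $\kappa$. See \cite{CEMMU} for further recent work on matrix-vector complexity. These techniques do not give a bound for a prescribed list of simple eigenvalues, which is the usual setting of superlinear convergence.

In this paper we prove such a bound. If a randomized algorithm with $N$ products solves \eqref{eq:system} to relative accuracy $\eps$ with probability at least $p$, for every $\bB$ and every complex Hermitian $A$ with eigenvalues $\Lambda$, then
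\begin{equation}\label{eq:main}
\omega_{2N+2s}\le \frac1p\bigl(\ee\,(2N+2s+1)\,\eps^2\bigr)^s
\qquad\text{and}\qquad
\omega_{4N+4s-1}\le \frac2p\bigl(22\,s\,\eps^2\bigr)^s .
\end{equation}
There is no condition on the order, the gaps or the multiplicities. These inequalities are proved in Section~\ref{sec:lower}. In Section~\ref{sec:optimal} we deduce that CG is optimal up to a factor of about four whenever $\eps\le1/88$. We also show that, for simple eigenvalues and small tolerances, block CG with deflation is optimal up to a factor of about two. Section~\ref{sec:examples} contains examples, among them an algorithm that solves any system with known simple eigenvalues exactly with $7n/8+3$ products. Some constant factor is therefore unavoidable.

The proof of \eqref{eq:main} turns an arbitrary algorithm into a residual polynomial. Add the point $0$ to $\Lambda$, delete one point $t$ from the enlarged list, and choose the eigenvectors at random. We show in Section~\ref{sec:poly} that the success probability is a polynomial in $t$ of degree at most $2N+2s$. It is large at $t=0$, where the problem is the intended one. It is small at each $t=\lambda_i$, where the matrix is singular. This resembles the polynomial method of quantum query complexity \cite{BBCMW}. The simplest case of the underlying identity is the classical relation between splines and the removal of a knot \cite{Micchelli}; for the connection between splines and randomly rotated Hermitian matrices, see \cite{Olshanski}. Dual certificates of polynomial approximation were used to construct hard spectra in \cite{Chewi,DEM}, and a reduction between linear systems and the smallest eigenvalue appears in \cite{BHSW}.

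The identity needs complex eigenvectors. For real symmetric matrices we obtain \eqref{eq:main} when all eigenvalues are at least double, or when their multiplicities are unknown to the algorithm and $n\ge4N+6s+2$. We do not settle the real case with a fully known simple spectrum.

Bold capitals denote blocks with at most $s$ columns, and calligraphic letters denote small coefficient matrices. We write $\|\bX\|_A^2=\tr(\bX^*A\bX)$, $\kappa=\lambda_n/\lambda_1$ and $\vol(M)=\det(M^*M)^{1/2}$. The symbols $\ii$ and $\ee$ are the imaginary unit and Euler's number. Gaussian variables are complex, centered and circularly symmetric. Arithmetic is exact throughout.

\section{Block CG and matrix-vector algorithms}\label{sec:prelim}
This section recalls the formula for $\omega_k$, specifies the version of block CG that we analyze, and defines the class of competing algorithms.

\subsection{Residual polynomials}
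For distinct positive numbers $t_1,\dots,t_d$, Lagrange interpolation gives
\begin{equation}\label{eq:lagrange}
q(0)=\sum_{j=1}^d y_j\,q(t_j)\quad(\deg q<d),\qquad
y_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j}.
\end{equation}
We call the $y_j$ the \emph{Lagrange weights} of these points. The next result follows from the alternation theorem; see \cite{Greenbaum}.

\begin{lemma}\label{lem:reference}
If $\Lambda$ has at most $k$ distinct points, then $\omega_k=0$. Otherwise $1/\omega_k$ is the minimum of $\sum_j|y_j|$ over all sets of $k+1$ distinct points of $\Lambda$.
\end{lemma}

A minimizing set is called a \emph{reference} for $\omega_k$. The worst-case number of CG steps for the tolerance $\eps$ is
\[
m(\eps)=\min\{k:\omega_k\le\eps\}\le n .
\]

\subsection{Block CG with deflation}
Algorithm~\ref{alg:bcg} discards a combination of the residuals once its norm is at most a threshold $\tau$, in the manner of \cite{NY,RS}. As long as nothing is discarded, $\mathbb S_j$ is the usual block Krylov subspace and the iterates are those of \cite{OLeary}. Step $j$ needs only the product $A\bR_j$, so its cost is the number of columns of $\bR_j$.

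\begin{algorithm}[ht]
\caption{Block CG with deflation}\label{alg:bcg}
\begin{algorithmic}[1]
\STATE $\bX=0$, \ $\tilde\bR_0=\bB$, \ $\mathbb S_0=\{0\}$
\FOR{$j=0,1,2,\dots$}
\STATE Let $\cC_j$ hold the right singular vectors of $\tilde\bR_j$ with singular values greater than $\tau$; stop if there are none
\STATE $\bR_j=\tilde\bR_j\cC_j$, \ $\mathbb S_{j+1}=\mathbb S_j+\range(\bR_j)$
\STATE Find $\bY_j$ with columns in $\mathbb S_{j+1}$ such that $\tilde\bR_{j+1}=\bR_j-A\bY_j$ is orthogonal to $\mathbb S_{j+1}$
\STATE $\bX\leftarrow\bX+\bY_j(\cC_0\cdots\cC_j)^*$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Matrix-vector algorithms}
A \emph{deterministic algorithm with $N$ products} is a sequence of Borel maps $\varphi_1,\dots,\varphi_{N+1}$, defined for all values of their arguments. It computes
\[
v_k=\varphi_k(\bB,Av_1,\dots,Av_{k-1})\quad(1\le k\le N),\qquad
\bX=\varphi_{N+1}(\bB,Av_1,\dots,Av_N).
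\]
In a \emph{randomized} algorithm the maps also depend, jointly measurably, on a random seed that is independent of the input. The maps may depend on $\Lambda$ and $\eps$, and the work needed to evaluate them is not counted. The class includes block methods with random columns or random initial guesses, with any deflation strategy and any preconditioner built from products with $A$.

Let $0<\eps<1$ and $0<p\le1$. An algorithm with $N$ products is an \emph{$(N,\eps,p)$-solver for $(\Lambda,s)$} if, for every complex Hermitian $A$ with eigenvalues $\Lambda$ and every $\bB\in\C^{n\times s}$, its output satisfies
\begin{equation}\label{eq:accuracy}
\|\bX_*-\bX\|_A\le\eps\,\|\bX_*\|_A,\qquad \bX_*=A^{-1}\bB,
\end{equation}
with probability at least $p$.

\section{Spectral bounds for all algorithms}\label{sec:bounds}
We first prove that success probabilities are polynomials. We then derive the two inequalities in \eqref{eq:main}, beginning with the simpler one, and compare them with the cost of CG and block CG.

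\subsection{The success probability as a polynomial}\label{sec:poly}
Put $r=2N+2s$. Fix an order $d\ge r$, points $t_0,\dots,t_d\ge0$, not necessarily distinct, and a parameter $\theta\ge0$. Let
\[
w_j=\frac1{1+\theta t_j},\qquad
r_\theta=\begin{cases} r,&\theta=0,\\ r+s,&\theta>0.\end{cases}
\]
For $0\le i\le d$ we define a random problem of order $d$ by deleting $t_i$. Let $D_i=\diag(t_j)_{j\ne i}$ and let $U$ be a Haar distributed unitary matrix. Independently, let $\bF\in\C^{d\times s}$ have rows $f_j$, $j\ne i$, with independent Gaussian entries of variance $w_j$. Set
\begin{equation}\label{eq:problem}
A=UD_iU^*,\qquad \bB=UD_i^{1/2}\bF,\qquad \eta=\|\bF\|_F^2 ,
\end{equation}
and let $\mathsf P_i$ be the law of $(A,\bB,\eta)$. The number $\eta$ is used only in the analysis.

In the next two lemmas, $c_0,\dots,c_d$ are real numbers with
\begin{equation}\label{eq:annihilate}
\sum_{i=0}^d c_i\,q(t_i)=0\quad\text{whenever }\deg q\le r_\theta ,
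\end{equation}
and $\sigma$ is the signed measure $\sum_i c_iw_i^{-s}\mathsf P_i$. We say that a Borel function of $(A,\bB,\eta)$ is \emph{blind} if the image of $\sigma$ under it is the zero measure. A Borel function of a blind function is blind.

\begin{lemma}\label{lem:fixed}
For all fixed $V\in\C^{d\times N}$ and $\bX\in\C^{d\times s}$, the function $(\eta,\bB,AV,\bX^*A\bX)$ is blind.
\end{lemma}

\begin{proof}
Let $G\in\C^{d\times r}$ be a standard Gaussian matrix, independent of $\bF$, with rows $g_j$, $j\ne i$. Consider the sum of independent terms
\[
S_i=\bigl(G^*G,\ G^*D_iG,\ G^*D_i^{1/2}\bF,\ \eta\bigr)
=\sum_{j\ne i}\bigl(g_j^*g_j,\ t_j\,g_j^*g_j,\ \sqrt{t_j}\,g_j^*f_j,\ \|f_j\|^2\bigr).
\]
A real linear functional of such a quadruple is specified by Hermitian $K_0,K_1\in\C^{r\times r}$, a matrix $K_2\in\C^{r\times s}$ and $\xi\in\R$. Its value on the $j$th term is $z_jH_jz_j^*$, where
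\[
z_j=[\,g_j,\ f_j\,],\qquad
H_j=\begin{bmatrix}K_0+t_jK_1&\sqrt{t_j}\,K_2\\ \sqrt{t_j}\,K_2^*&\xi I_s\end{bmatrix}.
\]
The row $z_j$ has covariance $\Sigma_j=\diag(I_r,w_jI_s)$, so the Gaussian integral gives
\[
\mathbb E\exp(\ii z_jH_jz_j^*)=\frac{\det\Sigma_j^{-1}}{\det(\Sigma_j^{-1}-\ii H_j)}=\frac{w_j^{-s}}{\Delta(t_j)},
\]
where
\[
\Delta(t)=\det\begin{bmatrix}I_r-\ii K_0-\ii tK_1&-\ii K_2\\ -\ii tK_2^*&(1+\theta t-\ii\xi)I_s\end{bmatrix}.
\]
We have moved a factor $\sqrt{t_j}$ from one off-diagonal block to the other, which does not change the determinant. Every column of the last matrix is affine in $t$, and the last $s$ columns are constant if $\theta=0$. Hence $\Delta$ is a polynomial of degree at most $r_\theta$. By independence, the characteristic function $\chi_i$ of $S_i$ satisfies
\[
w_i^{-s}\chi_i=\Delta(t_i)\prod_{j=0}^d\frac{w_j^{-s}}{\Delta(t_j)} .
\]
The product does not depend on $i$, so \eqref{eq:annihilate} gives $\sum_ic_iw_i^{-s}\chi_i=0$. By uniqueness of the Fourier transform, the same combination of the laws of the $S_i$ is zero.

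Let $P\in\C^{d\times r}$ be fixed, with orthonormal columns. Then $U^*P$ has the same law as $G(G^*G)^{-1/2}$. Under $\mathsf P_i$, the triple $(\eta,P^*\bB,P^*AP)$ is therefore distributed as a Borel function of $S_i$, and this function does not depend on $i$. So the triple is blind.

Finally, any real linear functional of $(\eta,\bB,AV,\bX^*A\bX)$ has the form
\[
\xi\eta+\re\tr(\bY^*\bB)+\re\tr(\hat V^*AV)+\tr(\mathcal K\,\bX^*A\bX),
\]
with $\bY\in\C^{d\times s}$, $\hat V\in\C^{d\times N}$ and $\mathcal K$ Hermitian. Choose $P$ so that its range contains the $r$ columns of $V$, $\hat V$, $\bX$ and $\bY$. The functional is then a function of $(\eta,P^*\bB,P^*AP)$, so it is blind. Thus the image of $\sigma$ under $(\eta,\bB,AV,\bX^*A\bX)$ has zero Fourier transform.
\end{proof}

Because the cancellation is exact, it survives adaptive choices of $V$ and $\bX$. The \emph{record} of a run of an algorithm is $(\eta,\bB,Av_1,\dots,Av_N,\bX,\bX^*A\bX)$.

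\begin{lemma}\label{lem:adaptive}
The record of every deterministic algorithm with $N$ products is blind.
\end{lemma}

\begin{proof}
It suffices to show that $\int\Psi(\text{record})\,d\sigma=0$ for every bounded continuous $\Psi$.

Suppose first that each $\varphi_k$ takes countably many values. For each of the countably many possible pairs $(V,\bX)$, the algorithm makes exactly these choices if and only if
\[
\varphi_k(\bB,Av_1,\dots,Av_{k-1})=v_k\quad(1\le k\le N),\qquad \varphi_{N+1}(\bB,AV)=\bX .
\]
The indicator of this event, multiplied by $\Psi(\text{record})$, is a bounded Borel function of $(\eta,\bB,AV,\bX^*A\bX)$ with $V$ and $\bX$ fixed. Its integral is zero by Lemma~\ref{lem:fixed}. These events form a partition, so the claim follows by summation.

Suppose next that the $\varphi_k$ are continuous. Round their values to a grid of mesh $h$, which gives an algorithm of the first kind. By induction on $k$, its record converges to the original record for every input as $h\to0$. The claim follows by dominated convergence.

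In general, let $\mu_k$ be the image of $|\sigma|$ under the argument of $\varphi_k$ in the given algorithm, and let $\delta>0$. By the theorems of Lusin and Tietze, there is a continuous map that agrees with $\varphi_k$ outside a set of $\mu_k$-measure at most $\delta$. The algorithm formed by these continuous maps has the same record as the given one outside a set of $|\sigma|$-measure at most $(N+1)\delta$. Let $\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:poly}
Consider any randomized algorithm with $N$ products for matrices of order $d$, and any Borel set of records. Let $a_i$ be the probability that the record lies in this set when the input has the law $\mathsf P_i$. There is a real polynomial $q$ of degree at most $r_\theta$ such that
\[
q(t_i)=(1+\theta t_i)^s\,a_i,\qquad i=0,\dots,d .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:adaptive} for each value of the seed and integrate over the seed. This gives $\sum_ic_iw_i^{-s}a_i=0$ for every $c$ satisfying \eqref{eq:annihilate}. Hence the vector $(w_i^{-s}a_i)_i$ lies in the subspace $\{(q(t_i))_i:\deg q\le r_\theta\}$ of $\R^{d+1}$.
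\end{proof}

\subsection{Lower bounds for a prescribed spectrum}\label{sec:lower}
From now on $t_0=0$ and $t_1,\dots,t_d>0$. We let $a_i$ be the probability of the event
\begin{equation}\label{eq:success}
\eta-2\re\tr(\bX^*\bB)+\tr(\bX^*A\bX)\le\eps^2\eta ,
\end{equation}
which depends only on the record. By \eqref{eq:problem}, the left side equals $\|\bF-D_i^{1/2}U^*\bX\|_F^2$. Under $\mathsf P_0$ the matrix $A$ is positive definite, $\eta=\|\bX_*\|_A^2$, and \eqref{eq:success} is exactly \eqref{eq:accuracy}. Under the other laws $A$ is singular, and the event is rare.

\begin{lemma}\label{lem:singular}
For $i\ge1$ we have $a_i\le(\ee\,\nu\,\eps^2)^s$, where $\nu=\sum_{j\ne i}w_j$.
\end{lemma}

\begin{proof}
The row of $D_i^{1/2}U^*\bX$ that belongs to $t_0$ is zero, so \eqref{eq:success} implies $\|f_0\|^2\le\eps^2\eta$. Since $w_0=1$ and $d\ge2$, we have $\nu>1$. Markov's inequality gives
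\[
a_i\le\mathbb E\exp\Bigl(\frac{\eta-\eps^{-2}\|f_0\|^2}{\nu}\Bigr)
=\Bigl(1-\frac1\nu+\frac1{\nu\eps^2}\Bigr)^{-s}\prod_{j\ne0,i}\Bigl(1-\frac{w_j}\nu\Bigr)^{-s}.
\]
The first factor is at most $(\nu\eps^2)^s$. Since $w_j\le1$, we have $1-w_j/\nu\ge(1-1/\nu)^{w_j}$. The product is therefore at most $(1-1/\nu)^{-s(\nu-1)}\le\ee^s$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $\Lambda$ be any list of positive numbers. If there is an $(N,\eps,p)$-solver for $(\Lambda,s)$, then
\[
\omega_{2N+2s}\le\frac1p\bigl(\ee\,(2N+2s+1)\,\eps^2\bigr)^s .
\]
\end{theorem}

\begin{proof}
We may assume $\omega_r>0$. Let $d=r+1$ and let $t_1,\dots,t_d$ be a reference for $\omega_r$. Let $D'$ be the diagonal matrix of the remaining $n-d$ eigenvalues. Given a problem $(A,\bB)$ of order $d$, run the solver on
\begin{equation}\label{eq:pad}
\begin{bmatrix}A&0\\0&D'\end{bmatrix},\qquad\begin{bmatrix}\bB\\0\end{bmatrix},
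\end{equation}
and keep the first $d$ rows of its output. This is an algorithm with $N$ products for matrices of order $d$. Dropping the other rows does not increase the error, so $a_0\ge p$.

Take $\theta=0$, so that $\nu=d$ in Lemma~\ref{lem:singular}. By Theorem~\ref{thm:poly}, \eqref{eq:lagrange} and Lemma~\ref{lem:reference},
\[
p\le a_0=\sum_{i=1}^dy_ia_i\le\frac{(\ee\,d\,\eps^2)^s}{\omega_r}.\qedhere
\]
\end{proof}

Typical problems are almost as hard as the worst ones. If $\omega_r>0$, take $d=n$, $t_j=\lambda_j$ and $\theta=0$. Whenever $a_0>0$, the polynomial $q/a_0$ is admissible in \eqref{eq:omega}. Hence, for Haar distributed eigenvectors and a standard Gaussian $A^{1/2}\bX_*$, no algorithm with $N$ products satisfies \eqref{eq:accuracy} with probability above $(\ee n\eps^2)^s/\omega_{2N+2s}$.

Theorem~\ref{thm:two} gives no information when $\eps^2$ exceeds about $1/N$. To remove the factor $2N+2s+1$, we choose $\theta>0$, which concentrates the initial error on the small eigenvalues. The resulting factors $(1+\theta t_i)^s$ are offset by discarding about half of the reference.

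\begin{lemma}\label{lem:thin}
Let $k=2s+1$, let $M>k$ be even, and let $0<t_1<\dots<t_M$ have Lagrange weights $y_j$. Let
\[
J=\{1,\dots,k\}\cup\{k+1,k+3,\dots,M\},
\]
and let $y_j'$ be the Lagrange weights of $(t_j)_{j\in J}$. There is a $\theta>0$ such that
\[
\sum_{j\in J}\frac1{1+\theta t_j}\le6s+1
\qquad\text{and}\qquad
\sum_{j\in J}|y_j'|\,(1+\theta t_j)^s\le2\sum_{j=1}^M|y_j| .
\]
\end{lemma}

\begin{proof}
Put $\zeta=\sum_{l>k}1/t_l$ and $\theta=\zeta/(4s)$. The first sum is at most $k+\zeta/\theta=6s+1$. For the second, write $Y_1=\sum_{j\le k}|y_j|$ and $Y_2=\sum_{j>k}|y_j|$, and note that $(1+\theta t)^s\le\ee^{\zeta t/4}$.

Let $j\le k$. Each index of $J$ above $k+1$ directly follows a discarded index, so $\zeta\le1/t_{k+1}+2\sum_{l\notin J}1/t_l$. Therefore
\[
|y_j'|=|y_j|\prod_{l\notin J}\Bigl(1-\frac{t_j}{t_l}\Bigr)\le|y_j|\,\ee^{(1-\zeta t_j)/2}.
\]
These indices contribute at most $\sqrt{\ee}\,Y_1$.

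Now let $j\in J$ with $j>k$, and put $\alpha_j=\prod_{l\le k}t_l/(t_j-t_l)$. Pair each $l\in J$ with $l>k$ and $l\ne j$ with the neighboring index in the direction of $j$. This is a bijection onto the discarded indices. The function $t\mapsto t/|t-t_j|$ increases as $t$ approaches $t_j$ from either side, so each retained factor is at most its discarded partner. Thus $|y_j'|/\alpha_j\le|y_j|/|y_j'|$, that is,
\begin{equation}\label{eq:thin1}
|y_j'|^2\le\alpha_j|y_j| .
\end{equation}
Next we compare $\alpha_j$ with $|y_k|$. We have
\[
\frac{t_l}{t_j-t_l}\le\frac{t_k}{t_j}\cdot\frac{t_l}{t_k-t_l}\quad(l<k),
\qquad
\frac{t_k}{t_j-t_k}=\frac{t_k}{t_j}\cdot\frac{t_j}{t_j-t_k}.
\]
With $\psi=\zeta t_k=\sum_{l>k}t_k/t_l$, it follows that
\begin{equation}\label{eq:thin2}
\alpha_j\le\Bigl(\frac{t_k}{t_j}\Bigr)^k|y_k|\prod_{l>k,\ l\ne j}\Bigl(1-\frac{t_k}{t_l}\Bigr)
\le\Bigl(\frac{t_k}{t_j}\Bigr)^kY_1\,\ee^{1-\psi}.
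\end{equation}
Also $(1+\theta t_j)^s\le(t_j/t_k)^s\ee^{\psi/4}$. Since $k=2s+1$, \eqref{eq:thin1} and \eqref{eq:thin2} give
\[
|y_j'|\,(1+\theta t_j)^s\le\Bigl(Y_1\,\ee^{1-\psi/2}\,|y_j|\,\frac{t_k}{t_j}\Bigr)^{1/2}.
\]
By the Cauchy--Schwarz inequality and $\psi\ee^{1-\psi/2}\le2$, these indices contribute at most $(2Y_1Y_2)^{1/2}\le Y_1/4+2Y_2$. The lemma follows because $\sqrt\ee+1/4<2$.
\end{proof}

\begin{theorem}\label{thm:four}
Let $\Lambda$ be any list of positive numbers. If there is an $(N,\eps,p)$-solver for $(\Lambda,s)$, then
\[
\omega_{4N+4s-1}\le\frac2p\bigl(22\,s\,\eps^2\bigr)^s .
\]
\end{theorem}

\begin{proof}
Put $M=4N+4s$ and assume $\omega_{M-1}>0$. Apply Lemma~\ref{lem:thin} to a reference for $\omega_{M-1}$. The number of retained points is $d=2N+3s+1=r_\theta+1$. Use these points, the point $t_0=0$ and the parameter $\theta$ of the lemma in \eqref{eq:problem}, and restrict the solver as in \eqref{eq:pad}. Then $a_0\ge p$, and $\nu\le6s+2\le8s$ in Lemma~\ref{lem:singular}. Theorem~\ref{thm:poly} and \eqref{eq:lagrange} give
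\[
p\le a_0=\sum_{i\in J}y_i'\,(1+\theta t_i)^sa_i\le\frac2{\omega_{M-1}}\,(8\ee\,s\,\eps^2)^s ,
\]
and $8\ee<22$.
\end{proof}

For real Gaussian rows, the characteristic function in Lemma~\ref{lem:fixed} involves the square root of a determinant, and the argument breaks down. A complex problem can, however, be passed to a real algorithm.

\begin{proposition}\label{prop:real}
Theorems~\ref{thm:two} and~\ref{thm:four} hold for algorithms that handle only real symmetric matrices and real right-hand sides, in each of the following cases.
\begin{enumerate}
\item[(i)] Every eigenvalue in $\Lambda$ has multiplicity at least two.
\item[(ii)] The algorithm must succeed with probability at least $p$ on every real symmetric matrix of order $n$ whose eigenvalues all occur in $\Lambda$, with any multiplicities, and $n\ge4N+6s+2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Identify $\C^d$ with $\R^{2d}$. A Hermitian matrix with eigenvalues $t_1,\dots,t_d$ becomes a real symmetric matrix in which each $t_j$ is double. Products correspond one to one, and $A$-norms are preserved. In case (i), let $D'$ in \eqref{eq:pad} hold the remaining $n-2d$ eigenvalues. In case (ii), both proofs have $2d\le n$, and we take $D'=\lambda_1I_{n-2d}$. In each case we obtain a complex algorithm with $N$ products and $a_0\ge p$, which is all that the proofs use.
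\end{proof}

\subsection{Optimality of CG and of block CG}\label{sec:optimal}
For $s=1$, CG is an $(m(\eps),\eps,1)$-solver. The lower bounds show that no algorithm does much better.

\begin{corollary}\label{cor:cg}
Let $\Lambda$ be any list of $n$ positive numbers, and let $s=1$.
\begin{enumerate}
\item[(i)] If $\eps\le1/88$, every $(N,\eps,1/2)$-solver satisfies $m(\eps)\le4N+3$.
\item[(ii)] If $\eps\,m(\eps)\le1/6$, and in particular if $\eps\le1/(6n)$, every $(N,\eps,1/2)$-solver satisfies $m(\eps)\le2N+2$.
\item[(iii)] Let $\eps\le1/88$. Suppose that a real algorithm with $N$ products achieves \eqref{eq:accuracy} with probability at least $1/2$ for every real symmetric system of order $n$ whose eigenvalues all occur in $\Lambda$. Then $m(\eps)\le4N+7$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), Theorem~\ref{thm:four} gives $\omega_{4N+3}\le88\eps^2\le\eps$. If (ii) failed, then $2N+3\le m(\eps)$, and Theorem~\ref{thm:two} would give $\eps<\omega_{2N+2}\le2\ee\,m(\eps)\,\eps^2<\eps$. For (iii), either $n\le4N+7$ and we use $m(\eps)\le n$, or Proposition~\ref{prop:real}(ii) applies and we argue as in (i).
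\end{proof}

For several right-hand sides, Theorem~\ref{thm:two} compares any algorithm with a single CG run whose tolerance is an $s$th power. To see that block CG attains this bound, we need an upper bound of the same form.

\begin{proposition}\label{prop:upper}
Let $n\ge2$, let the eigenvalues be simple, and put $\gamma=\min_i(1-\lambda_i/\lambda_{i+1})$. For every $\bB$, Algorithm~\ref{alg:bcg} with $\tau=\eps\|\bB\|_F/\sqrt{s\kappa}$ achieves \eqref{eq:accuracy} with at most $m(\delta^s)$ products, where $\delta=\gamma\eps/\sqrt{s\kappa^3}$.
\end{proposition}

\begin{proof}
Assume $\bB\ne0$. Let $s_j$ be the number of columns of $\bR_j$, and put $\bE_j=A^{-1/2}\bR_j$ and $\mathbb W_j=A^{1/2}\mathbb S_j$. Then $\bE_j\perp\mathbb W_j$ and $\mathbb W_{j+1}=\mathbb W_j+\range(A\bE_j)$. Let $\bZ_j$ be an orthonormal basis of $\mathbb W_{j+1}\ominus\mathbb W_j$, and put $\cD_j=\bZ_j^*\bE_j$. For $u=\bE_jc$ we have
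\[
\kappa^{-1/2}\|u\|\,\|Au\|\le u^*Au=u^*\bZ_j\bZ_j^*Au\le\|\cD_jc\|\,\|Au\| .
\]
Since $\bZ_j$ has at most $s_j$ columns, $\cD_j$ is square and
\begin{equation}\label{eq:sigma}
\sigma_{\min}(\cD_j)>\tau/\sqrt{\kappa\lambda_n}.
\end{equation}
The spaces $\mathbb W_j$ grow strictly, so the algorithm stops after some number $\ell\ge1$ of steps. It uses $N_0=s_0+\dots+s_{\ell-1}=\dim\mathbb W_\ell$ products. Up to a unitary factor on the right, $\bB-A\bX$ consists of the $s$ discarded columns, each of norm at most $\tau$. Thus $\|\bB-A\bX\|_F\le\eps\|\bB\|_F/\sqrt\kappa$, which implies \eqref{eq:accuracy}.

It remains to prove $\omega_{N_0-1}>\delta^s$. For $1\le j<\ell$, the algorithm gives
\[
\bH_j:=\bE_{j-1}\cC_j-\bE_j=\bZ_{j-1}\cD_{j-1}\cC_j .
\]
Put $Z=[\bZ_0,\dots,\bZ_{\ell-1}]$ and $H=[\bH_1,\dots,\bH_{\ell-1}]$. The columns of $\bH_j$ lie in $\mathbb W_j$, and those of $A\bH_j$ lie in $\mathbb W_{j+1}$. Hence $[A\bE_0,\ (A-zI)H]=Z\,T(z)$, where $T(z)$ is block upper triangular and its diagonal blocks do not depend on $z$. Consequently
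\[
h(z):=\det\bigl(Z^*[(A-zI)^{-1}A\bE_0,\ H]\bigr)=\det\bigl(Z^*(A-zI)^{-1}Z\bigr)\det T(z)=O(z^{-N_0})
\]
as $z\to\infty$. Let $\bL$ be an orthonormal basis of $\mathbb W_\ell\ominus\range(H)$, which has dimension $s_0$, and put
\[
\phi(z)=\det\bigl(\bL^*(A-zI)^{-1}A\bE_0\bigr).
\]
Then $|h(z)|=|\phi(z)|\vol(H)$. Column operations give $|h(0)|=|\det(Z^*[\bE_0,\dots,\bE_{\ell-1}])|=\prod_j|\det\cD_j|$. Moreover $\vol(H)=\prod_j\vol(\cD_{j-1}\cC_j)$, and $\vol(\cD_{j-1}\cC_j)$ is at most the product of the $s_j$ largest singular values of $\cD_{j-1}$. With $s_\ell=0$, \eqref{eq:sigma} now gives
\begin{equation}\label{eq:phi0}
|\phi(0)|\ge\prod_{j<\ell}\sigma_{\min}(\cD_j)^{s_j-s_{j+1}}>\bigl(\tau/\sqrt{\kappa\lambda_n}\bigr)^{s_0}.
\end{equation}

By the Cauchy--Binet formula in an eigenbasis of $A$, and the Cauchy--Schwarz inequality,
\[
\phi(z)=\sum_{|J|=s_0}\beta_J\prod_{j\in J}\frac{\lambda_j}{\lambda_j-z},
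\qquad
\sum_J|\beta_J|\le\vol(\bE_0)\le\Bigl(\frac{\|\bB\|_F}{\sqrt{s_0\lambda_1}}\Bigr)^{s_0}.
\]
Expand each product in partial fractions. Its coefficients are the Lagrange weights of $(\lambda_j)_{j\in J}$, which have modulus at most $\gamma^{1-s_0}$. Since $s_0\le s_0^{s_0/2}$, we obtain
\[
\phi(z)=\sum_{i=1}^n\frac{b_i\lambda_i}{\lambda_i-z},\qquad
\sum_i|b_i|\le\Bigl(\frac{\|\bB\|_F}{\gamma\sqrt{\lambda_1}}\Bigr)^{s_0}.
\]
The decay of $\phi$ at infinity means that $\sum_ib_i\lambda_i^k=0$ for $1\le k<N_0$. Therefore $\phi(0)=\sum_ib_iq(\lambda_i)$ for every $q$ with $\deg q<N_0$ and $q(0)=1$, and so $|\phi(0)|\le\omega_{N_0-1}\sum_i|b_i|$. With \eqref{eq:phi0}, this yields $\omega_{N_0-1}>\delta^{s_0}\ge\delta^s$.
\end{proof}

\begin{corollary}\label{cor:block}
Let $\Lambda$ consist of $n\ge2$ distinct positive numbers, and let $\eps\le\gamma/(6n\sqrt{s\kappa^3})$. If there is an $(N,\eps,1/2)$-solver for $(\Lambda,s)$, then Algorithm~\ref{alg:bcg}, with $\tau$ as above, achieves \eqref{eq:accuracy} with at most $2N+2s$ products, for every $A$ with eigenvalues $\Lambda$ and every $\bB$.
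\end{corollary}

\begin{proof}
If $2N+2s\ge n$, then $\omega_{2N+2s}=0$. Otherwise Theorem~\ref{thm:two} gives $\omega_{2N+2s}\le2(\ee n\eps^2)^s\le(6n\eps^2)^s\le\delta^s$. Apply Proposition~\ref{prop:upper}.
\end{proof}

\section{Examples}\label{sec:examples}
We consider a spectrum without superlinear convergence, a spectrum with a long slow phase, and an algorithm that needs fewer products than CG.

\begin{example}
Let $\kappa>1$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Suppose that an algorithm with $N$ products succeeds with probability at least $1/2$ for all real symmetric matrices of some order $n\ge4N+4s+2$ with spectrum in $[1,\kappa]$. Let $\Lambda$ consist of the extreme points of the Chebyshev polynomial of degree $r=2N+2s$ on $[1,\kappa]$, each taken at least twice. Then $\omega_r=2/(\rho^r+\rho^{-r})\ge\rho^r$. Theorem~\ref{thm:two} and Proposition~\ref{prop:real}(i) give
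\[
N+s\ \ge\ s\,\frac{\log(1/\eps)-\frac12\log(12N+12s+6)}{\log(1/\rho)} .
\]
As $\eps\to0$, this matches the classical bound for $s$ separate CG runs, including the leading constant. Since $\log(1/\rho)\sim2/\sqrt\kappa$ for large $\kappa$, the leading term for $s=1$ is twice that of \cite[Theorem~1.3]{DEM}.
\end{example}

\begin{example}
This example follows the experiments of \cite{SST} with a cluster near the origin. Let $\lambda_1<\dots<\lambda_l$ be small, and let the remaining eigenvalues form a list $\Lambda'$ with minimum $a>\lambda_l$. Put
\[
\beta=\prod_{i\le l}\frac{\lambda_i}{a-\lambda_i},
\]
and let $Y_0$ be the sum of the moduli of the Lagrange weights of $\lambda_1,\dots,\lambda_l$. The number $Y_0$ depends only on the ratios of these eigenvalues. Let $k\ge l$ satisfy $2k\lambda_l\le a$ and $\omega_{k-l}(\Lambda')\ge\beta$. Adding the cluster to a reference for $\omega_{k-l}(\Lambda')$ and using Lemma~\ref{lem:reference}, we find
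\[
\frac1{\omega_k(\Lambda)}\le\Bigl(1-\frac{\lambda_l}a\Bigr)^{-k}Y_0+\frac{\beta}{\omega_{k-l}(\Lambda')}\le2Y_0+1 .
\]
By Theorem~\ref{thm:four}, every $(N,\eps,1/2)$-solver for one right-hand side with $88\eps^2<1/(2Y_0+1)$ has $4N+3>k$.

When the cluster is close enough to the origin, $k$ can be taken as large as the number of steps in which CG on $\Lambda'$ alone reduces the error by the factor $\beta$. Each small eigenvalue contributes one factor to $\beta$. A block method with random columns can group the necessary products into fewer iterations, but it still has to perform about a quarter of them or more.
\end{example}

\begin{example}\label{ex:beat}
Let $\Lambda$ be simple. We construct an algorithm that solves $Ax=b$ exactly, almost surely, with at most $7n/8+3$ products. Since $m(\eps)=n$ for $\eps<\omega_{n-1}$, the factor $2$ in Corollary~\ref{cor:cg}(ii) cannot be replaced by a constant below $8/7$. The algorithm solves polynomial equations exactly and is not meant for practical use.

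Draw independent standard Gaussian vectors $x_0$ and $g$, and put $\bR=[\,b-Ax_0,\ g\,]$. The rows $z_1,\dots,z_n\in\C^2$ of $\bR$ in an eigenbasis of $A$ have a joint density. Let $k=\lceil3n/8\rceil$ and compute $A\bR,\dots,A^k\bR$. This provides the moments
\[
\bR^*A^j\bR=\sum_i\lambda_i^j\,z_i^*z_i,\qquad 0\le j\le2k .
\]

We claim that almost surely no other family of Hermitian $2\times2$ matrices of rank at most one has these moments. Suppose that $(z_i^*z_i-\mathcal M_i)_i$ is such a family, and let $S$ be the nonempty set of indices with $\mathcal M_i\ne0$. Then $\sum_{i\in S}\lambda_i^j\mathcal M_i=0$ for $j\le2k$. So $(\mathcal M_i)$ lies in a real linear space of dimension $4\max(0,|S|-2k-1)$, which is less than $|S|$ because $3|S|<4(2k+1)$. For each $i\in S$, the rank condition reads
\[
\det\mathcal M_i-z_i\operatorname{adj}(\mathcal M_i)\,z_i^*=0,
\]
which is a nontrivial real polynomial equation for $z_i$. For each $S$, the pairs $((z_i),(\mathcal M_i))$ therefore form a semialgebraic set of dimension less than $(4n-|S|)+|S|=4n$. Its projection onto the $4n$ real coordinates of $(z_i)$ is a null set, which proves the claim.

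The algorithm can thus recover each $z_i$ up to a factor of modulus one. Let $\ell=\lceil n/2\rceil$. The linear equations
\[
\lambda_i\,z_i\sum_{j<\ell}\lambda_i^jc_j=z_i\begin{bmatrix}1\\0\end{bmatrix},\qquad 1\le i\le n,
\]
for $c_0,\dots,c_{\ell-1}\in\C^2$ do not depend on these factors. Their matrix has full row rank when the $z_i$ alternate between $[1,0]$ and $[0,1]$, and hence almost surely. Any solution gives $A^{-1}b=x_0+\sum_{j<\ell}A^j\bR c_j$. The terms with $j\le k$ are already available. Horner's rule, applied to the vectors $A^k\bR c_j$, evaluates the others with $\max(0,\ell-1-k)$ further products. The total is $\max(2k+1,\,k+\ell)\le7n/8+3$.
\end{example}

\section{Conclusions}
For complex Hermitian matrices, one right-hand side and any tolerance up to $1/88$, the min--max quantity \eqref{eq:omega} determines the number of matrix-vector products needed for each spectrum, up to a factor of about four. This holds against all randomized adaptive algorithms. Thus the slow phase of CG, and the time at which superlinear convergence sets in, belong to the spectrum rather than to the method. For several right-hand sides, simple eigenvalues and small tolerances, block CG with deflation is optimal up to a factor of about two.

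Three questions remain. The first is whether the lower bounds hold for real symmetric matrices with a known simple spectrum. The second is the best constant in Corollary~\ref{cor:cg}(ii), which lies between $8/7$ and $2$. The third concerns parallel steps. We bound the total number of products, and we do not know whether block CG with random columns also needs a nearly minimal number of block products for a single system, for every spectrum.

\end{document}
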